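# Harmonic Numbers and the Braess–Sauer Prediction Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braess and Sauer showed that a modified add-3/4 rule learns a distribution on $m+1$ symbols from $n$ observations with the asymptotically optimal redundancy $m/(2n)$. We give a short proof in which one inequality covers the interior and the boundary of the simplex together. It needs no Poisson limit and no numerical examination of a function, and it yields explicit bounds for all $m$ and $n$.

*Key words:* Bernstein polynomials, harmonic numbers, Kullback–Leibler distance, minimax prediction

## 1 Introduction

The *redundancy*

$$F_{n,q}(u):=\mathbb E\sum_{j=0}^m u_j\log\frac{u_j}{q_j(\alpha)} \tag{1.1}$$

measures how well a rule $q$ learns a probability vector $u=(u_0,\dots,u_m)$ in the unit simplex $\Delta_m$. Here $m,n\ge1$, the multiindex $\alpha$ counts the symbols in $n$ independent draws from $u$, and $q(\alpha)$ is a probability vector with positive entries. As usual, $0\log0=0$.

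The rules that add a constant $\beta>0$ to every count satisfy $nF_{n,q}(u)\to m/2$ at each interior point, but not uniformly. For $m=1$, Krichevskiy [8] found that the best of them has the worst case constant $0.50922\ldots$ instead of $1/2$. Braess and Sauer [3] removed the excess by the rule

$$q^*_j(\alpha):=\frac{\alpha_j+\beta(\alpha_j)}{n+\sum_{i=0}^m\beta(\alpha_i)},\qquad
\beta(k):=\begin{cases}1/2,&k=0,\\ 1,&k=1,\\ 3/4,&k\ge2.\end{cases} \tag{1.2}$$

Their main result [3, Theorem 8] states that

$$\lim_{n\to\infty}\ \max_{u\in\Delta_m}nF_{n,q^*}(u)=\frac m2 \tag{1.3}$$

and that no rule achieves a smaller constant.

The proof in [3] divides the range of each probability at $15/n$. Above this point it uses an estimate for the Bernstein polynomials of $-x\log x$, derived from a Taylor polynomial of degree five. Below it, the redundancy is replaced by its Poisson limit, which is computed numerically and bounded by means of a plot. A renormalization then leads from two symbols to $m+1$. We know of no other proof of (1.3). The finer expansions of Komaki [7] exclude the boundary region, and the recent work [1] on additive rules again treats a Poisson regime separately.

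We avoid the division by comparing $\log x$ with the mean harmonic number of a binomial count. This mean is known exactly from work on entropy estimation; see Grassberger [6] for the Poisson case, and Schürmann [11,12] and Mesner [9] for the binomial case. Our observation is that, after this comparison, every count $k\ge2$ contributes a term of the right sign, while the counts $0$ and $1$ are controlled by the inequality of the arithmetic and geometric means. The only numerical data needed are five decimals of $\log2$ and of Euler's constant. The passage to $m+1$ symbols uses $\log s\le s-1$, as in Paninski [10].

Sections 2–4 contain the complete proof, including optimality. Section 5 shows that the Bernstein estimates of [3], although no longer needed, follow from the same lemma.

## 2 An Estimate for the Logarithm

For $0\le x\le1$ we write $y:=1-x$ and

$$B_k^n(x):=\binom nk x^ky^{n-k},\qquad \mathbb E_n\varphi(K):=\sum_{k=0}^nB_k^n(x)\varphi(k).$$

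Thus $K$ is the number of successes in $n$ trials with success probability $x$. Summation of the identity

$$\frac{x}{k+1}B_k^n(x)=\frac1{n+1}B_{k+1}^{n+1}(x) \tag{2.1}$$

over $k$ gives

$$x\,\mathbb E_n\frac1{K+1}=\frac{1-y^{n+1}}{n+1}. \tag{2.2}$$

Let $\gamma$ be Euler's constant and $\psi=\Gamma'/\Gamma$, so that $\psi(k+1)=1+\frac12+\dots+\frac1k-\gamma$. We set

$$\eta(k):=\log k-\psi(k),\qquad k=1,2,\dots.$$

Euler's formula for the harmonic numbers [5, (6.66)] says that $\eta(k)=\frac1{2k}+\frac1{12k^2}-\frac{\theta_k}{120k^4}$ with $0<\theta_k<1$. In particular,

$$\frac1{2k}+\frac1{16k^2}\le\eta(k)\le\frac1{2k}+\frac1{12k^2}. \tag{2.3}$$

**Lemma 1** *For $n\ge0$ and $0<x\le1$,*

$$\log x\le\mathbb E_n\psi(K+1)-\psi(n+1)-\frac{y^{n+1}}{1+nx}.$$

PROOF. We first derive the known identity [9,11,12]. When a trial is added, $\psi(K+1)$ grows by $1/(K+1)$ with probability $x$, and $\psi(n+1)$ grows by $1/(n+1)$. By (2.2), the mean of their difference changes by $-y^{n+1}/(n+1)$. It vanishes for $n=0$, so

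$$\mathbb E_n\psi(K+1)-\psi(n+1)=-\sum_{i=1}^n\frac{y^i}{i}=\log x+\sum_{i>n}\frac{y^i}i .$$

The weights $xy^{i-1}$, $i\ge1$, form a probability distribution with mean $1/x$. Jensen's inequality therefore yields

$$\sum_{i>n}\frac{y^i}i=\frac{y^{n+1}}x\sum_{i\ge1}\frac{xy^{i-1}}{n+i}\ge\frac{y^{n+1}}{x}\cdot\frac1{n+1/x}=\frac{y^{n+1}}{1+nx}.\qquad\square$$

## 3 Univariate Estimate

A symbol of probability $x$ will contribute to the redundancy through the function

$$G_n(x):=\mathbb E_n\Big[x\log\frac{(n+1)x}{K+\beta(K)}+\frac{\beta(K)}{n+1}\Big].$$

The following bound is valid on the whole interval.

**Theorem 2** *For $n\ge1$ and $0\le x\le1$,*

$$G_n(x)\le\frac1{2(n+1)}+x\,\eta(n+1)+\frac4{5n(n+1)}.$$

PROOF. Since $G_n(0)=\frac1{2(n+1)}$, we may assume $x>0$. Put

$$d_k:=\psi(k+1)-\log\big(k+\beta(k)\big)+\frac1{4(k+1)}.$$

Lemma 1 and $\log(n+1)=\psi(n+1)+\eta(n+1)$ give

$$G_n(x)-x\,\eta(n+1)\le\mathbb E_n\Big[\frac{\beta(K)}{n+1}-\frac{x}{4(K+1)}\Big]+x\,\mathbb E_nd_K-\frac{xy^{n+1}}{1+nx}. \tag{3.1}$$

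By (1.2) and (2.2), the first mean on the right equals

$$\frac{(3-y^n+nxy^{n-1})-(1-y^{n+1})}{4(n+1)}\le\frac1{2(n+1)}+\frac{xy^{n-1}}4. \tag{3.2}$$

For the second mean, let $k\ge2$ and $s:=\frac1{4(k+1)}$. Then $k+\beta(k)=(k+1)(1-s)$. We have $-\log(1-s)\le s+s^2$ because $s\le\frac12$, and $\eta(k+1)\ge2s+s^2$ by (2.3). Hence

$$d_k=s-\log(1-s)-\eta(k+1)\le0\qquad\text{for }k\ge2.$$

Two coefficients remain. With $t:=0.381$, the values $\log2=0.69314\ldots$ and $\gamma=0.57721\ldots$ show that

$$d_0=\tfrac14-\gamma+\log2<0.366,\qquad d_1=\tfrac98-\gamma-\log2<-0.1453<-t^2.$$

Consequently $\mathbb E_nd_K\le0.366\,y^n-t^2nxy^{n-1}$. Together with (3.1) and (3.2) this gives

$$G_n(x)-x\,\eta(n+1)-\frac1{2(n+1)}\le xy^{n-1}\Big[\frac14+0.366\,y-t^2nx-\frac{y^2}{1+nx}\Big]. \tag{3.3}$$

Now $t^2(1+nx)+y^2/(1+nx)\ge2ty$, and $\frac14+t^2<0.396=2t-0.366$. So the bracket is at most

$$\tfrac14+t^2-(2t-0.366)\,y\le0.396\,(1-y)\le\tfrac25x.$$

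The right side of (3.3) is therefore at most

$$\frac25x^2y^{n-1}=\frac{4B_2^{n+1}(x)}{5n(n+1)}\le\frac4{5n(n+1)}.\qquad\square$$

## 4 Extension to Several Variables

Let $S:=n+\sum_j\beta(\alpha_j)$ be the denominator in (1.2). Then

$$\log\frac S{n+1}\le\frac S{n+1}-1=\sum_{j=0}^m\frac{\beta(\alpha_j)}{n+1}-\frac1{n+1}.$$

Each $\alpha_j$ is binomial with parameters $n$ and $u_j$, and $\sum_ju_j=1$. Hence Theorem 2 and (2.3) yield

$$\begin{aligned}
F_{n,q^*}(u)&=\sum_{j=0}^m\mathbb E\Big[u_j\log\frac{(n+1)u_j}{\alpha_j+\beta(\alpha_j)}\Big]+\mathbb E\log\frac S{n+1}\\
&\le\sum_{j=0}^mG_n(u_j)-\frac1{n+1}\\
&\le\frac m{2(n+1)}+\frac1{12(n+1)^2}+\frac{4(m+1)}{5n(n+1)}\\
&\le\frac m{2(n+1)}+\frac{m+1}{n(n+1)}.
\end{aligned} \tag{4.1}$$

This is the upper bound. The lower bound comes from the standard method of averaging over a Dirichlet prior, cf. [2,4,10]. We include the argument, which is short once (2.3) is at hand.

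**Proposition 3** *Every rule $q$ satisfies*

$$\max_{u\in\Delta_m}F_{n,q}(u)\ge\frac m{2(n+2m+2)}\Big(1-\frac m{n+1}\Big).$$

PROOF. Draw $u$ with density proportional to $u_0u_1\cdots u_m$, and put $b_j:=\alpha_j+2$ and $M:=\sum_jb_j=n+2m+2$. Given $\alpha$, the coordinate $u_j$ has the beta distribution with parameters $b_j$ and $M-b_j$, so

$$\mathbb E[u_j^r\mid\alpha]=\frac{\Gamma(b_j+r)\,\Gamma(M)}{\Gamma(b_j)\,\Gamma(M+r)}.$$

Its mean is $w_j:=b_j/M$. We differentiate at $r=1$ and use $\psi(k+1)=\log k+\frac1k-\eta(k)$ together with (2.3):

$$\mathbb E[u_j\log u_j\mid\alpha]=w_j\big(\psi(b_j+1)-\psi(M+1)\big)\ge w_j\Big(\log w_j+\frac1{2b_j}-\frac1{12b_j^2}-\frac1{2M}\Big).$$

Since $\sum_jw_j\log(w_j/q_j(\alpha))\ge0$, it follows that

$$\mathbb E\Big[\sum_{j=0}^mu_j\log\frac{u_j}{q_j(\alpha)}\ \Big|\ \alpha\Big]\ge\frac m{2M}-\frac1{12M}\sum_{j=0}^m\frac1{b_j}. \tag{4.2}$$

The mean of the left side is an average of $F_{n,q}$, and so is at most its maximum. Under the prior, $u_j$ has the beta distribution with parameters $2$ and $2m$. Thus (2.2) gives

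$$\mathbb E\frac1{b_j}\le\mathbb E\frac1{\alpha_j+1}\le\mathbb E\frac1{(n+1)u_j}=\frac{2m+1}{n+1}.$$

Taking means in (4.2) and using $(m+1)(2m+1)\le6m^2$ proves the claim. $\square$

We multiply both bounds by $2n/m$ and use $m+1\le2m$ to arrive at the main result.

**Theorem 4** *For all $m,n\ge1$, the rule (1.2) satisfies*

$$1-\frac{5m}n\ \le\ \frac{2n}m\,\inf_q\max_{u\in\Delta_m}F_{n,q}(u)\ \le\ \frac{2n}m\max_{u\in\Delta_m}F_{n,q^*}(u)\ \le\ 1+\frac4n .$$

*In particular, (1.3) holds, and the constant $m/2$ is optimal.*

The rule therefore remains asymptotically optimal when the alphabet grows with $m=o(n)$; see [10] for related bounds on large alphabets.

The last term in (4.1) cannot simply be omitted. For $m=1$ and $n\ge2$, the redundancy of $q^*$ at a vertex is $\int_{n+3/4}^{n+5/4}ds/s$, which exceeds $\frac1{2(n+1)}$ by convexity. Thus the inequality $(n+1)F_{n,q^*}\le m/2$, mentioned without proof at the end of [3], needs a small correction.

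## 5 An Application to the Entropy Function

Let $g(x):=-x\log x$, and let $B_n[g](x):=\mathbb E_n\,g(K/n)$ be its Bernstein polynomial. The following inequality is proved in [3] for $x\ge15/n$.

**Theorem 5** *For $7/n\le x\le1$,*

$$g(x)-B_n[g](x)\ge\frac{1-x}{2n}+\frac1{20n^2x}-\frac x{12n^2}.$$

PROOF. By (2.1) and Lemma 1, both with $n-1$ in place of $n$,

$$g(x)-B_n[g](x)=x\,\mathbb E_{n-1}\log\frac{K+1}{nx}\ge x\,\mathbb E_{n-1}\eta(K+1)-x\,\eta(n).$$

By (2.3) we have $\eta(K+1)\ge\frac1{2(K+1)}+\frac1{16(K+1)(K+2)}$. With $z:=nx$, two applications of (2.1) give

$$x^2\,\mathbb E_{n-1}\frac1{(K+1)(K+2)}=\frac{1-(1+z)y^n}{n(n+1)}.$$

Using also (2.2) and the upper bound for $\eta(n)$, we obtain

$$g(x)-B_n[g](x)\ge\frac{1-x}{2n}-\frac x{12n^2}+\frac1{n^2x}\Big[\frac{n\,\big(1-(1+z)y^n\big)}{16(n+1)}-\frac{zy^n}2\Big].$$

Here $n\ge z\ge7$, so $(1+z)y^n\le(1+z)e^{-z}\le8e^{-7}<0.008$. The bracket is thus at least $\frac7{128}\cdot0.992-0.004>\frac1{20}$. $\square$

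For the entropy $f(u)=\sum_jg(u_j)$ on $\Delta_m$, the Bernstein polynomial is $B_n[f](u)=\mathbb Ef(\alpha/n)=\sum_jB_n[g](u_j)$. Summing Theorem 5 over the coordinates gives

$$f(u)-B_n[f](u)\ge\frac m{2n}+\frac1{20n^2}\sum_{j=0}^m\frac1{u_j}-\frac1{12n^2}\qquad\text{if all }u_j\ge\frac7n .$$

This contains Theorems 1 and 7 of [3].
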